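# Exact Regret Rates of Finite Partial Monitoring Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite partial monitoring games are completely classified under the standard notion of regret. Much less is known about Rustichini's regret, which is sublinear in every game: the minimax rate of a given game has been characterized only through its exponent. We determine this rate up to a constant factor for every finite game whose regret is not $o(\sqrt T)$, and we give the complete list of such rates. The list contains logarithms and iterated logarithms that no algorithm can remove. For example, there are finite games with minimax regret of exact order $\sqrt T(\log T)^{1/4}$, $T^{4/7}(\log T)^{1/7}$ and $T^{4/7}(\log\log\log T)^{1/7}$.

The classification rests on a finite-dimensional formula for the minimax regret. The formula also holds below $\sqrt T$ when the supports of the signals do not depend on the outcome. There it yields games with regret of order $\log\log\cdots\log T$, for any number of logarithms.

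The lower bound uses only stochastic adversaries. The upper bound uses a sum of Tsallis potentials with exponents $1/\log T$, $1/\log\log T$, and so on.

## 1 Introduction

Learning to act without observing one's losses is a basic problem of sequential decision making. In a partial monitoring game a learner repeatedly chooses an action and an adversary chooses an outcome. The learner sees only a signal, whose distribution depends on both. Prediction with expert advice, bandits and dynamic pricing all have this form. The central question is how the structure of a game determines the growth of the regret with the number of rounds $T$.

The subject began with Rustichini [16]. He compared the learner with the best loss that can be guaranteed by someone who knows the average signal distribution of every action, and he proved that this regret can be made $o(T)$ in every finite game. Lugosi, Mannor and Stoltz [11] obtained the rate $T^{4/5}$ up to logarithms. It was improved to $O(T^{2/3})$ in [13, 6], which is optimal for the hardest games.

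A parallel line of work [14, 4] studied the standard regret, which compares the learner with the best action in hindsight and can be linear. It led to the classification theorem of Bartók et al. [2]. After a remaining logarithm was removed in [10], the theorem says that the standard minimax regret of a finite game has exact order $0$, $\sqrt T$, $T^{2/3}$ or $T$.

| Author | Regret | Description |
|---|---|---|
| Bartók et al. [2], Lattimore–Szepesvári [10] | standard | Four rates, up to constants |
| Rustichini [16] | Rustichini | $o(T)$ in every game |
| Lugosi–Mannor–Stoltz [11] | Rustichini | $\tilde O(T^{4/5})$ in every game |
| Perchet [13], Kwon–Perchet [6] | Rustichini | $O(T^{2/3})$ in every game |
| Lattimore [8] | Rustichini | Exponent of each game; an example with exponent $4/7$ |
| **This paper** | Rustichini | All rates from $\sqrt T$ upward, up to constants |

*Table 1: Some results on finite partial monitoring games.*

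No such classification has been available for Rustichini's regret. The closest work is that of Lattimore [8], who characterized $\limsup \log R_T/\log T$, where $R_T$ is the minimax regret, by an information ratio. He also found a game with exponent $4/7$, refuting the speculation that $0$, $\sqrt T$ and $T^{2/3}$ are the only rates. As he points out, his theorem says nothing about subpolynomial factors. General complexity measures for adversarial decision making [5] leave such factors undetermined as well. Thus neither the order of the regret of a given game nor the set of possible orders was known.

We answer both questions for all finite games whose regret is not $o(\sqrt T)$. For games whose signals have fixed support, we answer the first question with no restriction on the rate.

In contrast with the standard regret, the logarithms turn out to be real. The following informal example shows why. A learner spends $n$ rounds on a costly action to estimate a parameter $\xi$, and she commits to a decision if its sign is clear. A wrong commitment costs polynomially more than $n$, so she can commit only when $|\xi|\gtrsim\sqrt{\log T/n}$. Otherwise she estimates a second parameter, using an action that costs $|\xi|$ per round. She can afford $N=n^{3/2}/\sqrt{\log T}$ such rounds, after which she loses $T/\sqrt N$. Balancing gives $n=T^{4/7}(\log T)^{1/7}$. If a wrong commitment is only polylogarithmically too expensive, then $\log\log T$ replaces $\log T$, and the effect can be iterated. Chaining exploratory actions in this way is the mechanism of the $4/7$ example in [8]. The logarithm is related to the price of adaptation in estimation [3].

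Our upper bound follows the Bayesian potential method of [15, 10, 9]. Tsallis potentials were first used to remove a logarithm in [1], and [8] uses the logarithmic barrier. Our lower bound is a change of measure in the tradition of [7]. The new ingredients are a complexity measure that accounts for the confidence with which each alternative must be excluded, its exact evaluation, and a potential that matches it.

**Outline of the paper.**

**Section 2.** We define a quantity $\Lambda(T)$ and reduce it to finitely many linear programs. Solving them shows that $\Lambda(T)$ has the order of a product of rational powers of $T,\log T,\log\log T,\dots$. We then compare it with the minimax regret (Theorem 2.8).

**Section 3.** We state the classification (Theorem 3.1), construct games whose regret is an iterated logarithm (Theorem 3.2), and sketch the proof of the classification. The full proof is in Appendix B.

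In **Section 4** we discuss the scope of the results and what remains open.

## 2 Minimax Regret up to a Constant Factor

The main result of this section is Theorem 2.8. We first describe the model, following [8] and allowing random signals.

A *finite game* has finite sets of actions, outcomes and signals. For each action $a$ and outcome $z$ it specifies a loss $f(a,z)\in[0,1]$ and a signal distribution $S(a,z)$. Let $X$ be the simplex of distributions on outcomes, and extend $f$ and $S$ linearly. Write $x\sim x'$ if $S(a,x)=S(a,x')$ for all $a$. For a distribution $\pi$ on actions put
$$V(\pi,x)=\max_{x'\sim x}f(\pi,x'),\qquad V_*(x)=\min_\pi V(\pi,x).$$

The adversary fixes $x_1,\dots,x_T\in X$ in advance. In round $t$ the learner chooses $\pi_t$, draws $a_t\sim\pi_t$, and sees a signal drawn from $S(a_t,x_t)$. The minimax regret is
$$R_T=\inf_{\text{learner}}\ \sup_{x_1,\dots,x_T}\ \mathbb E\sum_{t=1}^T V(\pi_t,x_t)-T\,V_*\Big(\frac1T\sum_{t=1}^T x_t\Big).$$
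Restricting the adversary to constant sequences gives the stochastic minimax regret $R_T^{\rm sto}\le R_T$. A game has *fixed support* if, for each $a$, the support of $S(a,z)$ does not depend on $z$.

Throughout, $T$ is large, and the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on the game. We write
$$L_0=T,\qquad L_{q+1}=\log L_q,\qquad L_\infty=1.$$
A *monomial* is a function $L_0^{\alpha_0}\cdots L_q^{\alpha_q}$ with nonnegative rational exponents. The ratio of two different monomials tends to $0$ or to $\infty$.

Subsection 2.1 contains the geometric part of the argument and Subsection 2.2 the probabilistic part.

### 2.1 Arms, Configurations and Diagrams

Finitely many distributions $\pi$ suffice for the learner. This is known [12, 6]. We prove it, together with Lemmas 2.3 and 2.4, in Appendix A.

**Lemma 2.1.** *The simplex of distributions on actions can be cut into finitely many polytopes, on each of which $V(\cdot,x)$ is affine for every $x$.*

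We call the vertices $\pi^1,\dots,\pi^K$ of these polytopes *arms*. They include the pure actions. Playing $\pi$ is equivalent to playing a suitable random vertex of a polytope that contains it, so we assume that the learner plays arms.

Arm $j$ produces an observation $o=(\text{action},\text{signal})$. Its law $P_j(x)=(P_{jo}(x))_o$ is affine in $x$. By linear programming duality, $V_i=V(\pi^i,\cdot)$ is a minimum of finitely many affine functions. Hence
$$V_*=\min_iV_i=\min_{1\le c\le M}\varphi_c$$
for some affine functions $\varphi_c$. The *gap* $\Delta_i=V_i-V_*\in[0,1]$ is continuous and piecewise affine.

If some gap vanishes identically, then $R_T=0$ by concavity of $V_*$. From now on we assume that this is not the case, and we call the game *nontrivial*.

Let $H(P,Q)=\sum_o(\sqrt{P_o}-\sqrt{Q_o})^2$ and $H_j(y,x)=H(P_j(y),P_j(x))$.

**Definition 2.2.** A *configuration of value $R>0$* consists of points $y,x^1,\dots,x^K\in X$, *budgets* $0<N_j\le T$ and numbers $\ell_i\ge1$ such that, for all arms $i,j$,
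$$N_i\,\Delta_i(x^i)\ge R\,e^{\ell_i},\qquad N_j\,H_j(y,x^i)\le\ell_i. \tag{1}$$
Let $\Lambda(T)$ be the supremum of the values of configurations.

The interpretation is as follows. A learner who faces $y$ and stays within the budgets can exclude the alternative $x^i$ only with error probability about $e^{-\ell_i}$. That is not enough to justify using the whole budget of arm $i$.

Note that $N_i\ge R$ and $\ell_i\le\log(T/R)$. If (1) and the bounds $N_j\le T$ hold only up to constant factors, then dividing all budgets by a constant gives a configuration of value $\gtrsim R$. We use this rescaling without further comment.

We next replace the geometry by finite combinatorial data. A *diagram* consists of:

- a finite set $\mathcal V$ of vertices, with a distinguished vertex $r_0$;
- a vertex $r(i)$ for each arm $i$;
- a set $\mathcal E$ of tuples $(i,j,r,b)$, where $i,j$ are arms and $r,b$ are vertices.

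A *weighting* of the diagram is a vector $\theta\in(0,1]^{\mathcal V}$ with $\theta_{r_0}=1$.

**Lemma 2.3.** *Every finite game has a finite family of diagrams with the following properties.*

*(a) For all $y,x^1,\dots,x^K$ with every $\Delta_i(x^i)>0$, there are a diagram and a weighting such that $\Delta_i(x^i)\asymp\theta_{r(i)}$ for all $i$, and each $(i,j,r,b)\in\mathcal E$ has an observation $o$ with*
$$\theta_r\lesssim|P_{jo}(y)-P_{jo}(x^i)|,\qquad\theta_b\asymp P_{jo}(y)+P_{jo}(x^i).$$
*In particular, $\theta_r^2/\theta_b\lesssim H_j(y,x^i)$.*

*(b) For every diagram and weighting there are $y,x^1,\dots,x^K$ with*
$$\Delta_i(x^i)\gtrsim\theta_{r(i)},\qquad H_j(y,x^i)\lesssim\max\{\theta_r^2/\theta_b:(i,j,r,b)\in\mathcal E\},$$
*where an empty maximum is zero.*

We can also discard very small differences between $y$ and the alternatives.

**Lemma 2.4 (Trimming).** *In any configuration one can change the points $x^i$, keeping the other data and at most halving the value, so that every nonzero difference $|P_{jo}(y)-P_{jo}(x^i)|$ is $\gtrsim\Delta_i(x^i)$.*

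Fix a diagram. For $\ell\in[0,\infty)^K$ and $B\in(0,\infty)^K$, let $\Gamma(T,\ell,B)$ be the largest $R$ for which some weighting and some $0<N_j\le T$ satisfy
$$N_i\theta_{r(i)}\ge Re^{\ell_i}\ \text{ for all }i,\qquad N_j\theta_r^2\le B_i\theta_b\ \text{ for all }(i,j,r,b)\in\mathcal E.$$
Clearly $\Gamma\le Te^{-\ell_i}$ for every $i$. In the variables $\log R,\log N_j,\log\theta_r$ this is a feasible and bounded linear program with integer coefficients. Minimizing over the vertices of its dual gives
$$\Gamma(T,\ell,B)=\min_{k\in\mathcal K}\ T^{a_k}\prod_iB_i^{v_{ki}}e^{-u_{ki}\ell_i}. \tag{2}$$
Here $\mathcal K$ is finite, and $a_k,u_{ki},v_{ki}$ are nonnegative rationals depending only on the diagram. The dual constraint for $\log R$ gives $\sum_iu_{ki}=1$. The sum of the dual constraints for the $\log N_j$ then gives $a_k+\sum_iv_{ki}=1$.

Choose $s_0\in(0,1/2]$ no larger than any positive $u_{ki}$ of any diagram, and put
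$$\mathcal S_T=\{s_0,\,1/L_1,\dots,1/L_K\},\qquad\psi(t)=\min_{s\in\mathcal S_T}e^{st}/s.$$
The function $\psi$ is increasing and satisfies $\psi(t)\ge\max(t,1)$. For $1\le p\le K$, we have $\psi(t)\lesssim L_p$ whenever $t\lesssim L_p$. We apply $\psi$ to vectors coordinatewise.

**Lemma 2.5.** *For each diagram there is a monomial $\rho$, with exponents summing to at most one, such that:*

*(a) $\Gamma(T,\ell,\psi(\ell))\lesssim\rho$ for all $\ell\in[0,\infty)^K$;*

*(b) $\Gamma(T,\ell,\ell)\gtrsim\rho$ for some $\ell\in[1,\infty)^K$, each coordinate of which has the order of one of $L_1,\dots,L_K,L_\infty$.*

*Proof.* Let $\mathcal K_{-1}=\mathcal K$ and $\alpha_0=\min_ka_k$, and let $\mathcal K_0$ be the set of minimizers. For $p=1,2,\dots$ define
$$I_p=\{i\notin I_1\cup\dots\cup I_{p-1}:\ u_{ki}=0\text{ for all }k\in\mathcal K_{p-1}\},\qquad\alpha_p=\min_{k\in\mathcal K_{p-1}}\sum_{i\in I_p}v_{ki},$$
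and let $\mathcal K_p\subseteq\mathcal K_{p-1}$ be the set of minimizers. Stop at the first $q\ge0$ with $I_{q+1}=\emptyset$, so that $q\le K$. Put $\rho=L_0^{\alpha_0}\cdots L_q^{\alpha_q}$, and let $J$ be the set of arms outside $I_1\cup\dots\cup I_q$. Looking at any $k\in\mathcal K_q$ shows that $\sum_p\alpha_p\le1$ and that $J$ is nonempty.

(a) We may assume that $\Gamma(T,\ell,\psi(\ell))\ge\rho$. We claim that, for $1\le p\le q$,
$$\ell_i\lesssim L_p\quad\text{for all }i\notin I_1\cup\dots\cup I_{p-1}.$$
For $p=1$ this follows from $1\le\Gamma\le Te^{-\ell_i}$. Suppose it holds up to $p$, and let $i\notin I_1\cup\dots\cup I_p$. Some $k\in\mathcal K_{p-1}$ has $u_{ki}>0$, and the corresponding term of (2) gives
$$\rho\lesssim L_0^{\alpha_0}\cdots L_{p-1}^{\alpha_{p-1}}\,L_p\,e^{-u_{ki}\ell_i}.$$
Hence $\ell_i\lesssim\log L_p=L_{p+1}$, which proves the claim.

Now take $i\in J$ with the largest $\ell_i$. Since $I_{q+1}$ is empty, some $k\in\mathcal K_q$ has $u_{ki}\ge s_0$. By the claim, its term is $\lesssim\rho\,\psi(\ell_i)e^{-s_0\ell_i}\le\rho/s_0$.

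(b) Put $\ell_i=\varepsilon L_p$ on $I_p$ and $\ell_i=1$ on $J$, where $\varepsilon>0$ is a small constant. The terms with $k\in\mathcal K_q$ have order $\rho$.

Let $k\in\mathcal K_{p-1}\setminus\mathcal K_p$, where $0\le p\le q$. In the product $T^{a_k}\prod_i\ell_i^{v_{ki}}$, the exponents of $L_0,\dots,L_{p-1}$ are $\alpha_0,\dots,\alpha_{p-1}$. The exponent of $L_p$ is at least $\alpha_p+2\varepsilon$ if $\varepsilon$ is small enough. Since $u_k$ vanishes on $I_1\cup\dots\cup I_p$, the exponential factor is at least $e^{-\varepsilon L_{p+1}}=L_p^{-\varepsilon}$. So this term is also $\gtrsim\rho$. $\square$

### 2.2 Bounding the Regret

For $0<s\le1/2$ put
$$d_s(P,Q)=1-\sum_oP_o^{1-s}Q_o^s,\qquad d_{j,s}(y,x)=d_s(P_j(y),P_j(x)).$$
The function $s\mapsto d_s$ is concave and nonnegative, and $d_{1/2}=H/2$. Therefore
$$d_s\ge sH. \tag{3}$$
In the other direction, if $Q_o\ge\kappa P_o$ for all $o$ and some $\kappa>0$, then
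$$d_s(P,Q)\le s\,{\rm KL}(P\|Q)\le s\sum_o\frac{(P_o-Q_o)^2}{Q_o}\le s\,(1+\kappa^{-1/2})^2H(P,Q). \tag{4}$$

**Theorem 2.6 (Lower bound).** *Suppose that $y,x^i\in X$, $s_i\in(0,1/2]$ and $0<N_j\le T$ satisfy*
$$N_i\Delta_i(x^i)\ge Re^{1/s_i},\qquad N_j\,d_{j,s_i}(y,x^i)\le1$$
*for all $i,j$. Then $R_T^{\rm sto}\ge R/(24K^3)$.*

*Proof.* Fix a learner. Let $\eta=1/(12K^2)$ and $n_j=\lceil\eta N_j\rceil$. Since $\sum_j(n_j-1)<T$, there is a first round $\tau\le T$ in which some arm $j$ is selected for the $n_j$-th time. Let $E_j$ be the event that this arm is $j$. Choose $i$ with $\mathbb P_y(E_i)\ge1/K$, and write $s=s_i$ and $\delta_j=d_{j,s}(y,x^i)$.

Let $j_t$ and $o_t$ be the arm and the observation in round $t$, and put
$$W=\prod_{t<\tau}\frac{P_{j_to_t}(x^i)}{P_{j_to_t}(y)}.$$
Arm $j$ occurs at most $n_j-1\le\eta N_j$ times in this product. In particular, $\delta_j\le\eta<1$ if it occurs at all. Under $\mathbb P_y$, the $s$-th power of a factor belonging to arm $j$ has conditional mean $1-\delta_j$. Hence $W^s/\prod_{t<\tau}(1-\delta_{j_t})$ has mean one, and
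$$\mathbb E_yW^s\ge\prod_j(1-\delta_j)^{n_j-1}\ge1-K\eta.$$

We also have $\mathbb E_yW\le1$, so $\mathbb E_yW^{2s}\le1$ by Jensen's inequality. Thus $\mathbb E_y(1-W^s)^2\le2K\eta$, and Markov's inequality gives
$$\mathbb P_y(W^s<1/e)\le6K\eta=\frac1{2K}.$$
It follows that $\mathbb P_{x^i}(E_i)\ge\mathbb E_y[W\mathbf 1_{E_i}]\ge e^{-1/s}/(2K)$. Gaps are nonnegative, so the regret against $x^i$ is at least $n_i\Delta_i(x^i)\,\mathbb P_{x^i}(E_i)\ge\eta R/(2K)$. $\square$

**Proposition 2.7 (Upper bound).** *Let $\mathcal S\subset(0,1/2]$ be finite and let $R>0$. Then either $R_T\le M(1+M|\mathcal S|)R$, or there are $y,x^i\in X$, $\ell_i\ge0$ and $0<N_j\le T$ such that*
$$N_i\Delta_i(x^i)\ge Re^{\ell_i},\qquad N_j\,d_{j,s}(y,x^i)\le e^{s\ell_i}\qquad\text{for all }i,j\text{ and }s\in\mathcal S. \tag{5}$$

*Proof.* Assume that (5) has no solution. The learner has finitely many deterministic strategies and the regret is bounded. By the minimax theorem, it is enough to bound the regret against a known, finitely supported prior on $(x_1,\dots,x_T)$.

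Let $C$ be the first index $c$ that minimizes $\sum_t\varphi_c(x_t)$. The regret is $\mathbb E\sum_t(V_{j_t}(x_t)-\varphi_C(x_t))$.

Condition on the history before round $t$. Let $p_c$ be the probability that $C=c$, and ignore indices with $p_c=0$. Let $\bar x_c$ be the mean of $x_t$ given $C=c$, and let $y=\sum_cp_c\bar x_c$. Since $V_j$ is concave and $\varphi_c\ge V_*$, the expected regret of arm $j$ in this round is at most
$$g_j=\sum_cp_c\,\Delta_j(\bar x_c).$$
Observing $o$ multiplies $p_c$ by $P_{jo}(\bar x_c)/P_{jo}(y)$. Hence the potential $\Phi=\sum_{s\in\mathcal S}\sum_cp_c^s$ decreases in expectation by exactly
$$D_j=\sum_{s\in\mathcal S}\sum_cp_c^s\,d_{j,s}(y,\bar x_c).$$

We claim that some arm satisfies $g_j\le MR\,(1/T+D_j)$. Suppose not. Then $N_j=MR/g_j$ satisfies $N_j\le T$ and $N_jD_j\le1$ for every $j$. For each $i$ choose $c$ with $p_c\Delta_i(\bar x_c)\ge g_i/M$, and put $x^i=\bar x_c$ and $\ell_i=\log(1/p_c)$. These data solve (5), a contradiction.

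The learner plays such an arm in every round. Since $0\le\Phi\le M|\mathcal S|$, summing over the rounds proves the bound. $\square$

We can now put the pieces together.

**Theorem 2.8.** *In every nontrivial finite game:*

*(a) $\Lambda(T)$ has the order of a monomial, and $R_T\lesssim\Lambda(T)$.*

*(b) If the game has fixed support, or if $R_T$ is not $o(\sqrt T)$, then*
$$R_T\asymp R_T^{\rm sto}\asymp\Lambda(T).$$

*(c) In all cases, $\Lambda(T)/\log T\lesssim R_T^{\rm sto}\le R_T\lesssim R_T^{\rm sto}\log\log T$.*

*Proof.* (a) Let $\rho$ be the largest of the monomials that Lemma 2.5 assigns to the diagrams. Lemmas 2.5(b) and 2.3(b) give a configuration of value $\gtrsim\rho$, in which every $\ell_i$ has the order of some $L_q$ with $1\le q\le\infty$.

Conversely, consider any data with $N_j\le T$, $N_i\Delta_i(x^i)\ge Re^{\ell_i}$ and $N_jH_j(y,x^i)\le\psi(\ell_i)$. Lemmas 2.3(a) and 2.5(a) show that $R\lesssim\rho$. This applies to configurations, so $\Lambda\asymp\rho$. By (3), it also applies to solutions of (5) with $\mathcal S=\mathcal S_T$. Since $|\mathcal S_T|\le K+1$, Proposition 2.7 gives $R_T\lesssim\rho$.

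(b) Take a trimmed configuration of value $R\asymp\Lambda$. We claim that each arm $i$ satisfies at least one of the following conditions:

1. $P_{jo}(x^i)\gtrsim P_{jo}(y)$ for all $j,o$.
2. $\ell_i\lesssim1$.

With fixed support, the first condition always holds. If $R_T$ is not $o(\sqrt T)$, then $R\gtrsim\sqrt T$ by (a). In that case, suppose that $P_{jo}(x^i)<P_{jo}(y)/4$ for some $j,o$. By trimming,
$$H_j(y,x^i)\ge P_{jo}(y)/4\gtrsim\Delta_i(x^i)\ge Re^{\ell_i}/T.$$
Since $N_j\ge R$, we get $\ell_i\gtrsim e^{\ell_i}R^2/T\gtrsim e^{\ell_i}$. So the second condition holds, and the claim is proved.

Under the first condition take $s_i=1/(\ell_i+1)$ and use (4). Under the second take $s_i=1/2$. In both cases $N_jd_{j,s_i}(y,x^i)\lesssim1$ and $e^{1/s_i}\lesssim e^{\ell_i}$. Theorem 2.6 gives $R_T^{\rm sto}\gtrsim R$.

(c) For the first inequality, take a configuration of value $\asymp\Lambda$, divide its budgets by a multiple of $\log T$, and apply Theorem 2.6 with all $s_i=1/2$.

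For the last inequality, let $\mathcal S=\{2^{-k}:1\le k\le\lceil\log_2\log T\rceil\}$ and $R=R_T/(2M(1+M|\mathcal S|))$. We must show that $R_T^{\rm sto}\gtrsim R$. The first round alone gives $R_T^{\rm sto}\gtrsim1$, so assume that $R\ge1$. By Proposition 2.7, (5) has a solution, and it satisfies $\ell_i\le\log T$. Choose $s_i\in\mathcal S$ with $1/s_i\le\max(2,\ell_i)\le2/s_i$. Then Theorem 2.6 applies with budgets $N_j/e^2$ and with $R/e^4$ in place of $R$. $\square$

**Remark.** For a game with rational data, the diagrams and the coefficients in (2) can be enumerated. The proof of Lemma 2.5 then computes the monomial.

## 3 Classification of Finite Games

In this section we identify the monomials that occur. For $h\ge1$ and $q_1,\dots,q_{h-1}\in\{1,2,\dots,\infty\}$ write
$$\Pi=\prod_{k=1}^{h-1}L_{q_k}^{\,2^{k-1}},$$
where the empty product is $1$. Our main result is the following.

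**Theorem 3.1.** *In every finite game, either $R_T=o(\sqrt T)$, or $R_T$ has the exact order of one of the following functions:*

*(a) $\sqrt T$;*

*(b) $\sqrt T\,\big(\sqrt{L_mL_n}\;\Pi\big)^{1/2^{h+1}}$, where $1\le m<\infty$, $m\le n\le\infty$, and all $q_k>m$;*

*(c) $\big(T^{2^h}\,\Pi\big)^{1/(2^{h+1}-1)}$.*

*Conversely, each of these functions is the exact order of $R_T$ in some finite game.*

In decreasing order, the list begins with
$$T^{2/3},\quad T^{4/7}(\log T)^{1/7},\quad T^{4/7}(\log\log T)^{1/7},\quad\dots,\quad T^{4/7},\quad T^{8/15}(\log T)^{1/5},\quad\dots$$
The largest rate with exponent $1/2$ is $\sqrt T(\log T)^{1/4}$. Thus, for instance, any upper bound of the form $T^{1/2+o(1)}$ for a finite game improves automatically to $O(\sqrt T(\log T)^{1/4})$.

Iterated logarithms also occur by themselves.

**Theorem 3.2.** *For every integer $q\ge1$ there is a finite game with fixed support in which $R_T\asymp L_q$.*

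In Subsection 3.1 we give a general way to construct games and prove Theorem 3.2. In Subsection 3.2 we outline the proof of Theorem 3.1.

### 3.1 Games with Prescribed Gaps

**Proposition 3.3.** *Let $\mathcal M$ be a full-dimensional polytope. Let $P_1,\dots,P_K$ be affine maps from $\mathcal M$ to distributions on a finite set, which together determine the point of $\mathcal M$. Let $\Delta_1,\dots,\Delta_K$ be continuous piecewise affine functions on $\mathcal M$ with $\min_i\Delta_i=0$. Then there is a finite game whose arms are its actions and have these observation laws and, up to a common positive factor, these gaps.*

*Proof.* Choose affine functions $g_1,\dots,g_k$ whose zero sets cut $\mathcal M$ into pieces on which every $\Delta_i$ is affine. Across a facet contained in $\{g_l=0\}$, the two affine pieces of $\Delta_i$ differ by a multiple of $g_l$. Hence $V_i=\Delta_i-C\sum_l|g_l|$ is concave for all $i$ when $C$ is large. After a common shift and rescaling, we have $0\le V_i\le1$.

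Let the outcomes be the vertices of the polytope
$$\{(w,u):\ w\in\mathcal M,\ 0\le u_i\le V_i(w)\text{ for all }i\}.$$
Against $(w,u)$, action $i$ has loss $u_i$ and signal law $P_i(w)$. Two mixed outcomes are equivalent exactly when their barycenters have the same $w$. So $V(\pi,x)=\sum_i\pi_iV_i(w)$, and the claim follows. $\square$

In our constructions the coordinates of $\mathcal M$ lie in $[-1,1]$. An *ordinary reading* of a coordinate $\xi$ is a coin with success probability $1/2+\xi/4$. An arm with several readings selects one of them uniformly at random and reports its name and its result, so the observation law is affine. An arm with no readings gives a constant signal.

*Proof of Theorem 3.2.* Take coordinates $\xi_1,\dots,\xi_q$. Arm $0$ has gap $1$ and reads $\xi_1$. For $1\le p\le q$, the two arms $(p,\pm)$ have gaps $(\pm\xi_p-1/2)_+$, and they read $\xi_{p+1}$ if $p<q$. By Theorem 2.8 it is enough to compute $\Lambda$.

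Consider a configuration of value $R\ge1$. Put $n_0=N_0\ge R$ and $n_p=\max_\pm N_{(p,\pm)}$. For one of the two arms $i=(p,\pm)$, a positive gap requires $|\xi_p(x^i)-\xi_p(y)|\ge1/2$. For that arm, $n_{p-1}\lesssim\ell_i\le\log n_p$. Since $n_q\le T$, we obtain $R\lesssim L_q$.

Conversely, take $y=x^0=0$, $N_0=L_q$ and $\ell_0=1$. For $i=(p,\pm)$, let $x^i$ have $\xi_p=\pm1$ and all other coordinates zero, and put $N_i=L_{q-p}$ and $\ell_i=L_{q-p+1}/2$. Then $N_jH_j(y,x^i)\lesssim\ell_i$ for all $j$, and
$$N_i\Delta_i(x^i)e^{-\ell_i}\gtrsim\sqrt{L_{q-p}}\gtrsim L_q.$$
Hence $\Lambda\gtrsim L_q$. $\square$

### 3.2 Sketch of the Proof of Theorem 3.1

Let $R$ denote the rate and put $F=R^2/T$. Cases (b) and (c) both say that
$$F\asymp Z_h,\qquad\text{where }Z_k=\sqrt{Z_{k-1}L_{q_k}}\ \text{ and }\ q_h=\infty. \tag{6}$$
The starting value is $Z_0=\sqrt{L_mL_n}$ in case (b) and $Z_0=R$ in case (c). Indeed, (6) is equivalent to $F^{2^h}\asymp Z_0\Pi$.

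**Step 1: No other rate occurs.** Take a nearly optimal configuration, pass to its diagram, and put $Z_r=R\theta_r$. Optimality forces a chain of tight constraints, each of the form $Z_r^2\asymp\ell\,Z_{r'}Z_{r''}/R$. If one of $Z_{r'},Z_{r''}$ has order $R$, the constraint is a step of (6). If neither does, then both must be close to $\sqrt R$. This can happen only at the beginning of the chain, and it gives case (b).

**Step 2: Every listed rate occurs.** We build one small component of the game for each step of (6). A step with factor $L_q$ needs a decision whose failure costs $e^{\Theta(L_q)}$ times the target regret. We obtain it from an auxiliary copy of the chain, which differs from the main chain by a power of $L_{q-1}$.

Both steps are carried out in Appendix B.

## 4 Conclusion and Discussion

We have classified the minimax Rustichini regret of finite games, up to constant factors, from $\sqrt T$ upward. In this range, and in all games with fixed support, a stochastic adversary is as strong as an arbitrary oblivious one, up to a constant factor.

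One case remains open. If the supports of the signals vary and the regret is $o(\sqrt T)$, our formula determines the rate only up to a factor $\log T$. There we know that the stochastic and adversarial rates differ by at most a factor of order $\log\log T$. We have also not listed all rates below $\sqrt T$. Theorem 3.1 restricts games with deterministic signals as well, but its converse uses random signals.

Our results concern the expected regret as defined in [8]. Charging the learner $f(\pi_t,x_t)$ instead of $V(\pi_t,x_t)$ can only decrease the regret. It changes nothing in the games of Proposition 3.3, where a single equivalent mixed outcome is worst for all actions at once. We do not know whether the classification holds in general for that variant, or for adaptive adversaries.

Finally, the upper bound relies on minimax duality, and its constants depend on the game. It would be useful to have an efficient algorithm based on the same potential.

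## Appendix

## A Polyhedral Decompositions

**Proof of Lemma 2.1.** Each equivalence class in $X$ is a polytope of the form $\{x'\ge0:Ax'=Ax\}$, for a fixed matrix $A$. The direction of any of its edges spans a one-dimensional space $\{u\in\ker A:{\rm supp}\,u\subseteq J\}$, for some set $J$ of outcomes. So there are finitely many possible directions $u$, independently of $x$.

Cut the simplex of distributions $\pi$ by the hyperplanes $f(\pi,u)=0$. A vertex of an equivalence class maximizes $f(\pi,\cdot)$ exactly when $f(\pi,u)\le0$ for all edges $u$ leaving it. Therefore a vertex that is optimal at a relative interior point of a cell is optimal on the whole closed cell. Hence $V(\cdot,x)$ is affine there. $\square$

**Proof of Lemma 2.3.** Cut $X^{K+1}$ into finitely many polytopes on which all of the functions
$$\Delta_i(x^i),\qquad\delta_{ijo}=|P_{jo}(y)-P_{jo}(x^i)|,\qquad\sigma_{ijo}=P_{jo}(y)+P_{jo}(x^i)$$
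are affine. We have $H_j(y,x^i)\asymp\max_o\delta_{ijo}^2/\sigma_{ijo}$, with the convention $0/0=0$.

Let $\mathcal V$ be a set of vertices of one of these polytopes, and let $\theta\in(0,1]^{\mathcal V}$ have maximum $1$. If $g$ is any of the nonnegative functions above, then
$$g\left(\frac{\sum_r\theta_r\,r}{\sum_r\theta_r}\right)\asymp\max\{\theta_r:\ r\in\mathcal V,\ g(r)>0\}. \tag{7}$$

A diagram is obtained by choosing:

- a polytope, a set $\mathcal V$ of its vertices, and $r_0\in\mathcal V$;
- for each $i$, a vertex $r(i)\in\mathcal V$ at which $\Delta_i(x^i)>0$;
- for each $(i,j,o)$ such that $\sigma_{ijo}$ does not vanish on all of $\mathcal V$, a vertex $b(i,j,o)\in\mathcal V$ at which it is positive.

The set $\mathcal E$ consists of the tuples $(i,j,r,b(i,j,o))$ with $r\in\mathcal V$ and $\delta_{ijo}(r)>0$. There are finitely many such choices. Part (b) follows from (7).

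For (a), write the given point as a convex combination of the vertices of its polytope. Let $\mathcal V$ be the support of this combination, and divide the coefficients by the largest one to obtain $\theta$ and $r_0$. Choose each $r(i)$ and each $b(i,j,o)$ to have the largest weight among the eligible vertices. Then (7) gives all the assertions. $\square$

**Proof of Lemma 2.4.** Cut $X\times X$ by the hyperplanes $P_{jo}(y)=P_{jo}(x)$. Write $(y,x^i)=\sum_r\lambda_r(y_r,x_r)$ as a convex combination of the vertices of its cell. In the expression for $x^i$, replace $x_r$ by $y_r$ whenever $\lambda_r<\varepsilon\Delta_i(x^i)$, and call the result $\tilde x^i\in X$. Since $\Delta_i$ is Lipschitz, a small enough constant $\varepsilon$ ensures that $|\Delta_i(\tilde x^i)-\Delta_i(x^i)|\le\Delta_i(x^i)/2$.

All nonzero terms of the sum
$$P_{jo}(x^i)-P_{jo}(y)=\sum_r\lambda_r\big(P_{jo}(x_r)-P_{jo}(y_r)\big)$$
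have the same sign, and the replacement deletes some of them. So $P_{jo}(\tilde x^i)$ lies between $P_{jo}(y)$ and $P_{jo}(x^i)$, and $H_j$ does not increase. Every remaining nonzero term is $\gtrsim\Delta_i(x^i)$ in absolute value. $\square$

## B Proof of Theorem 3.1

### Details of Step 1

Suppose that $R_T$ is not $o(\sqrt T)$. By Theorem 2.8, $R_T\asymp\Lambda(T)$ has the order of a monomial. Unless we are in case (a), we have $\Lambda/\sqrt T\to\infty$, which we now assume. Two monomials that have the same order along a sequence of horizons are equal. We may therefore pass to subsequences freely.

**1a: Tight constraints.** The proof of Theorem 2.8(a) gives a configuration of value $R\asymp\Lambda$ in which each $\ell_i$ has the order of some $L_q$, $1\le q\le\infty$. Trim it and apply Lemma 2.3(a). Along a subsequence the diagram is constant. Put $F=R^2/T\to\infty$ and $Z_r=R\theta_r\le R$. From (1) we get
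$$Z_{r(i)}\gtrsim R\Delta_i(x^i)\ge Fe^{\ell_i}, \tag{8}$$
and, for each $(i,j,r,b)\in\mathcal E$,
$$\kappa:=\frac{R\,Z_r^2}{\ell_i\,Z_{r(j)}Z_b}\lesssim e^{-\ell_j}\,\frac{N_j\theta_r^2}{\ell_i\theta_b}\lesssim e^{-\ell_j}. \tag{9}$$

Pass to a subsequence on which each of the quantities $\kappa$, $\theta_r$ and $F/Z_{r(i)}$ either tends to zero or is bounded away from zero. Call a tuple *tight* if $\kappa\asymp1$. Call a vertex a *root* if $\theta_r\asymp1$.

For a tight tuple, (9) gives $N_j\theta_r^2/\theta_b\gtrsim\ell_i\ge N_jH_j(y,x^i)$. With the observation $o$ of Lemma 2.3(a), this implies $\theta_r\gtrsim|P_{jo}(y)-P_{jo}(x^i)|$. That difference is nonzero, so it is $\gtrsim\Delta_i(x^i)$ by trimming. Thus every tight tuple satisfies
$$Z_r^2\asymp\ell_i\,Z_{r(j)}Z_b/R,\qquad Z_r\gtrsim Fe^{\ell_i}. \tag{10}$$

**1b: Using optimality.** Start with $\mathcal U=\mathcal V$. Repeatedly remove from $\mathcal U$ a non-root $r$ for which no tight tuple $(i,j,r,b)$ has both $r(j)$ and $b$ in $\mathcal U$. We claim that the final set $\mathcal U$ contains a vertex $r_*$ with $Z_{r_*}\asymp F$.

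Suppose that it does not. Let $\omega\to\infty$ sufficiently slowly. Put $\omega_r=\omega^{2^{-k}}$ if $r$ was the $k$-th vertex removed, and $\omega_r=1$ for $r\in\mathcal U$. By the rule of removal, $\omega_r^2\le\omega_{r(j)}\omega_b$ for every tight tuple. Define
$$\theta_r'=\omega_r\theta_r,\qquad\ell_i'=\max(1,\ell_i/2),\qquad N_i'=Re^{\ell_i'}/\theta'_{r(i)}.$$
No root was removed, so $\theta'$ is a weighting. For every tuple, (9) gives
$$\frac{N_j'\,(\theta_r')^2}{\ell_i'\,\theta_b'}\lesssim\kappa\,e^{\ell_j/2}\frac{\omega_r^2}{\omega_{r(j)}\omega_b}\lesssim\sqrt\kappa\,\frac{\omega_r^2}{\omega_{r(j)}\omega_b}\lesssim1.$$
For tuples that are not tight, the last step holds because $\kappa\to0$ and $\omega$ grows slowly.

By (8), $N_i'/T\lesssim(F/Z_{r(i)})^{1/2}/\omega_{r(i)}$. Under our supposition this tends to zero for every $i$. Lemma 2.3(b) now gives a configuration of value $\gtrsim\Lambda(T)$ whose budgets are all $o(T)$. This is impossible, because $\Lambda$ has the order of a monomial with a positive power of $T$. The claim follows.

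The vertex $r_*$ is not a root. Otherwise $R\asymp T$, so that $\Delta_i(x^i)\gtrsim1$ and $H_j(y,x^i)\to0$ for all $i,j$. Limit points would then satisfy $y\sim x^i$, and hence $\Delta_i(y)>0$, for every $i$. This contradicts $\min_i\Delta_i(y)=0$.

**1c: Following the chain.** For each non-root $r\in\mathcal U$ fix a tight tuple $(i,j,r,b)$ with $r(j),b\in\mathcal U$, and call these two vertices the *parents* of $r$. By (10),
$$Z_r\to\infty,\qquad\ell_i\lesssim\log Z_r,\qquad Z_r\lesssim\sqrt{R\log T},$$
and each parent $r'$ satisfies $Z_{r'}\gtrsim Z_r^2/\log Z_r$. In particular, following parents never leads to a cycle.

Start at $r_*$. If one parent of the current vertex $r$ is a root, let $r'$ be the other parent. Then $Z_r\asymp\sqrt{\ell_iZ_{r'}}$, and we move to $r'$. At the first step $\ell_i\asymp1$, by (10) and $Z_{r_*}\asymp F$. If the walk ends at a root, then reading it backwards gives (6) with $Z_0=R$. This is case (c).

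Otherwise the walk reaches a vertex $r$ whose parents $r',r''$ are both non-roots. By (10), $Z_{r'}Z_{r''}\gtrsim R$. Both factors are $\lesssim\sqrt{R\log T}$, so both are $\gtrsim\sqrt{R/\log T}$. Their own parents therefore have $Z\gtrsim R/\log^2T$ and must be roots. Hence, after ordering the two vertices,
$$Z_{r'}\asymp\sqrt{RL_m},\qquad Z_{r''}\asymp\sqrt{RL_n},\qquad 1\le m\le n\le\infty.$$
So $Z_r\asymp\sqrt{\ell_iZ_0}$ with $Z_0=\sqrt{L_mL_n}$, and we again obtain (6). Since $Z_0\gtrsim Z_r^2/\log Z_r\to\infty$, the index $m$ is finite. Every factor $L_{q_k}$ along the walk is $\lesssim\log Z_0\asymp L_{m+1}$, so $q_k>m$. This is case (b).

### Details of Step 2

Rate (a) occurs in prediction with two experts under full information, where Rustichini's regret equals the standard regret.

Fix a function $\rho$ from (b) or (c), and put $F=\rho^2/T\to\infty$. Using Proposition 3.3, we construct a game with $\Lambda\asymp\rho$. Then $R_T\lesssim\rho$ by Theorem 2.8(a). The proof of Theorem 2.8(b) needs only $\Lambda\gtrsim\sqrt T$, so it gives $R_T\gtrsim\rho$.

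**2a: The components.** Besides ordinary readings, we use *faint readings* of a coordinate $\xi$ against a baseline coordinate $\beta$. Such a reading adds the constraint $|\xi|\le\beta$ to the polytope $\mathcal M$. It takes three values, with probabilities
$$(\beta+\xi)/4,\qquad(\beta-\xi)/4,\qquad1-\beta/2.$$

A *port* is a set of arms together with a type of reading. When a port reads a coordinate, each of its arms receives that reading. For the analysis we attach to each port a function $Z$ of $T$, called its *level*. The game itself does not depend on $T$. There are four ways to make a port.

- **G0.** Add an arm with gap $1$. It forms an ordinary port of level $\rho$.

- **G1.** Given a port $A$, add a coordinate $\xi$ read by $A$. Add two arms with gaps $(\pm\xi)_+$. They form an ordinary port of level $\sqrt{Z_A}$.

- **G2.** Take ports $A,B$ such that $Z_A\gtrsim Z_B$ and $\mu:=\log(Z_B/F^2)\to\infty$. Add coordinates $\beta,\xi$ with $|\xi|\le\beta$, both read by $A$, and a coordinate $\zeta$ read by $B$. Add four *guard* arms, one for each pair of signs, with gaps
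$$\min\{(\pm\xi-\beta/2)_+,\ (\pm\zeta)_+\}.$$
Add one more arm, with gap $\beta$. This last arm forms an ordinary port of level $\sqrt{\mu Z_A}$.

- **G3.** Take a port of level $Z'$ made by G2, with its coordinate $\beta$, and an ordinary port of level $Z''$. Assume that both levels are $\rho^{1/2+o(1)}$. The arms of the second port, reading faintly against $\beta$, form a port of level $Z'Z''/\rho$.

**Lemma B.1.** *Suppose that a game is built from finitely many such components, that all levels satisfy $F\lesssim Z\lesssim\rho$, and that some port made by G1 has level $\asymp F$. Then $\Lambda\asymp\rho$.*

*Proof.* Every coordinate is read, and one of the two arms of G1 always has gap zero. So Proposition 3.3 applies.

*Upper bound.* Consider a configuration of value $R\ge\rho$. We prove two statements by induction on the construction. First, an ordinary port of level $Z$ contains an arm with budget $\gtrsim\rho^2/Z$. Second, every coordinate $\xi$ read by a port of level $Z$ satisfies
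$$|\xi(x^i)-\xi(y)|\lesssim\sqrt{\ell_iZ}/\rho\qquad\text{for all arms }i. \tag{11}$$
For ordinary ports, the first statement implies the second by (1). For G0, the first statement follows from $N_i\ge R$.

For G1, choose the arm $i$ whose sign $\sigma$ satisfies $\sigma\xi(y)\le0$. By (11), $\Delta_i(x^i)\lesssim\sqrt{\ell_iZ_A}/\rho$. Hence
$$N_i\gtrsim R\rho/\sqrt{Z_A}\ge\rho^2/\sqrt{Z_A}. \tag{12}$$

For G2, choose the guard $i$ whose signs satisfy $\sigma\xi(y)\le0$ and $\sigma'\zeta(y)\le0$. Applying (11) to $\zeta$ gives $\rho e^{\ell_i}\lesssim T\sqrt{\ell_iZ_B}/\rho$, so $\ell_i\lesssim\mu$. The gap of this guard is positive at $x^i$, so $\beta(x^i)<2\sigma\xi(x^i)$. Applying (11) to $\xi$ and $\beta$, we get
$$\beta(y)\le2|\xi(x^i)-\xi(y)|+|\beta(x^i)-\beta(y)|\lesssim\sqrt{\mu Z_A}/\rho. \tag{13}$$
The arm $j$ with gap $\beta$ therefore has $\Delta_j(x^j)\lesssim\sqrt{(\mu+\ell_j)Z_A}/\rho$. Hence $N_j\gtrsim\rho^2/\sqrt{\mu Z_A}$.

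For G3, let $\delta=|\xi(x^i)-\xi(y)|$. One of the first two probabilities of the faint reading changes by at least $\delta/4$, and its value at $y$ is at most $\beta(y)/2$. So the reading contributes $\gtrsim\delta^2/(\beta(y)+\delta)$ to $H$. By (13), $\beta(y)\lesssim Z'/\rho$. Thus
$$\frac{\rho^2}{Z''}\cdot\frac{\delta^2}{Z'/\rho+\delta}\lesssim\ell_i\le\log T.$$
If $\delta>Z'/\rho$, the left side is at least $\rho^{1-o(1)}$, which is impossible. Hence $\delta\le Z'/\rho$, and (11) follows with $Z=Z'Z''/\rho$. This completes the induction.

Applying (12) to the port of level $\asymp F$ gives $T\gtrsim R\rho/F$. That is, $R\lesssim\rho$.

*Lower bound.* At the point $y$, set each coordinate $\beta$ equal to $Z/\rho$, where $Z$ is the level of the port created with it. Set all other coordinates to zero. Give the arms of an ordinary port of level $Z$ the budget $\rho^2/Z\lesssim T$, and give the guards the budget $T$. Obtain the alternatives from $y$ as follows.

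- For the arm of G0 and for the arms with gap $\beta$, change nothing and take $\ell_i=1$.
- For an arm of G1, set $\xi=\pm\sqrt{Z_A}/\rho$ and take $\ell_i=1$.
- For a guard, set $\xi=\pm\beta(y)$ and $\zeta=\pm\sqrt{Z_B}/\rho$, and take $\ell_i=\mu/2$.

The signs are those of the arm. All coordinates of these points are $o(1)$. The coordinates that are read faintly have size at most $\rho^{-1+o(1)}$, while their baselines equal $\rho^{-1/2+o(1)}$. So all the points lie in $\mathcal M$.

No baseline is changed. Hence moving a coordinate by $\delta$ contributes $\lesssim\rho^2\delta^2/Z$ to $N_jH_j$, where $Z$ is the level of the port that reads it. This holds for both types of reading, and it gives $N_jH_j(y,x^i)\lesssim\ell_i$ in all cases.

In the first two cases, $N_i\Delta_i(x^i)\asymp\rho$. For a guard, $Z_A\gtrsim Z_B$ gives
$$N_i\Delta_i(x^i)\gtrsim T\sqrt{Z_B}/\rho=\rho\,e^{\mu/2}.$$
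Therefore $\Lambda\gtrsim\rho$. $\square$

**2b: Assembling the game.** Put $m=0$ in case (c), so that $\log F\asymp L_{m+1}$ in both cases. Define $Z_k$ by (6), with $\rho$ in place of $R$. Then $Z_{h-1}=F^2$. It is enough to make a port of level $\asymp Z_{h-1}$ and to apply G1 to it.

Say that a *step of index $q$* passes from a port of level $Z$ to a port of level $\asymp\sqrt{ZL_q}$. In case (c), level $Z_0$ is given by G0. In case (b), it is given by two *initial* steps from G0, of indices $m$ and $n$, followed by G3. In both cases, $h-1$ *later* steps of indices $q_1,\dots,q_{h-1}$ then lead to $Z_{h-1}$.

A step of index $\infty$ is G1. A step of finite index $q$ from a port $A$ is G2, provided that we already have a port $B$ with
$$Z_A\gtrsim Z_B,\qquad\log(Z_B/F^2)\asymp L_q. \tag{14}$$

To supply these ports, we build chains numbered $p=1,\dots,Q$, where $Q\ge1$ is at least as large as every finite index. Chain $p$ is obtained from the desired chain by the following replacements:

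- $m$ becomes $m^{(p)}=\min(m,p)$;
- a finite $n$ becomes $\min(n,p)$;
- a finite $q_k$ becomes $\max\{\min(q_k,p),\ m^{(p)}+1\}$.

Chain $Q$ is the desired chain. Indices can only decrease, and an index that changes is still at least $p$.

Write $Z^{(p)}_k$ for the levels of chain $p$. Then $Z^{(p)}_{h-1}\gtrsim F^2$. Since all later indices exceed $m^{(p)}$, we also have $Z_k^{(p)}=(Z_0^{(p)})^{2^{-k}+o(1)}$. Therefore the input port $A$ of any later step satisfies
$$Z_A\ge F^{4-o(1)},\qquad\log Z_A\asymp L_{m^{(p)}+1}. \tag{15}$$

Assume that chains $1,\dots,p-1$ have been built, and consider a step of finite index $q$ in chain $p$. There are three possibilities.

1. It is an initial step with $q=1$. Take $B=A$. Then (14) holds, because $Z_A=\rho$ and $F=T^{o(1)}$.

2. It is a later step with $q=m^{(p)}+1$. Take $B=A$. Then (14) follows from (15).

3. In all other cases, $2\le q\le p$. Take $B$ to be the last port of chain $q-1$.

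We verify (14) in the third case. If the step is a later step, then $m^{(p)}+1<q\le p$, so $m\le q-2$. It follows that, for either kind of step, the corresponding index equals $q-1$ in chain $q-1$ and is at least $q$ in the desired chain.

The ratio $Z_B/F^2$ has the order of a product of positive powers of quotients $L_{q'}/L_{q''}$, one for each index that differs between these two chains. Every quotient has $q-1\le q'<q''$, and at least one has $q'=q-1$. Hence $\log(Z_B/F^2)\asymp L_q$.

For an initial step, $Z_A=\rho\gtrsim Z_B$. For a later step, $q>m+1$ gives $Z_B=F^{2+o(1)}$, and so $Z_A\gtrsim Z_B$ by (15).

Thus all the chains can be built, and all their levels lie between $F$ and $\rho$, up to constants. Applying G1 to the last port of chain $Q$ and invoking Lemma B.1 completes the proof of Theorem 3.1. $\square$
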